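# Quasi-Polynomial Approximation Schemes for Online Reservation Systems with Correlated Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online multi-knapsack reservations in which each request must be rejected or placed in a bin on arrival, and requests may be correlated over time. It shows that, without cancellations, the optimal online policy can be approximated for any number of bins and arbitrary capacities and sizes, with or without overbooking. When rewards lie in $[0,1]$ and the demand can be sampled conditionally on any history, a sampling algorithm comes within $\varepsilon h$ of the optimal online profit on $h$ requests. When the demand follows an explicit, observable Markov chain, a dynamic program earns a fraction $1-\varepsilon$ of the optimal online profit. Both algorithms run in quasi-polynomial time for fixed $\varepsilon$ and need no extra capacity. With correlated cancellations and no overbooking, both approximations become NP-hard for small $\varepsilon$, even for identical bins and two scenarios.

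## 1 Introduction

Reservation systems commit resources before the demand is known, and early bookings often say much about later ones. Van Hentenryck, Bent, Mercier, and Vergados [19], building on [2], model such systems as online multi-knapsack problems whose distribution is a black-box. Their expectation, consensus, and regret algorithms sample scenarios and solve them offline. The later theory of such algorithms (e.g., [15, 20, 1, 3]) identifies distributions on which they come close to the offline optimum.

Under general correlation, no algorithm can do so. Consider $n$ unit bins and $2n$ unit requests. The first $n$ requests pay $1/2$, and a fair coin decides whether the others all pay 1 or all pay 0. The offline optimum averages $3n/4$, but no online policy averages more than $n/2$.

The natural target is therefore the optimal online policy. It solves a multistage stochastic integer program with one stage per request and one state variable per bin. General sampling methods take time exponential in the number of stages [13]. Recent gradient methods avoid this cost for linear and convex programs [5, 22], but a reservation problem is far from its linear relaxation when bins hold few requests.

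This paper gives two quasi-polynomial approximation schemes for the problem without cancellations. The first allows arbitrary correlation. It assumes rewards in $[0,1]$ and a conditional sampler, and it loses at most $\varepsilon$ per request. The key idea is that integrality matters only between requests that arrive close together. Decisions are kept integral inside short windows, and bins pass between distant windows through a matching whose cost is convex.

The second scheme has a multiplicative guarantee, for arbitrary nonnegative rewards, when the demand follows an explicit, observable Markov chain. It rests on a structural result: any policy can be imitated by one that tracks only polylogarithmically many distinct remaining capacities.

Section 2 defines the problems. Section 3 presents the concave model, and Section 4 optimizes it by sampling. Section 5 treats Markov-modulated demand, and Section 6 proves hardness for correlated cancellations. Section 7 compares the results with earlier work.

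## 2 Reservation Problems with Correlated Demand

### 2.1 The Offline Problem

There are $n$ bins with capacities $C_1\ge\dots\ge C_n>0$. A request has a *menu* of at most $A$ options $(c,w)$, each with a nonnegative size $c$ and reward $w$. A request is served by choosing one option and one bin. The sizes in a bin may not exceed its capacity, and the profit is the total reward. The multi-knapsack problem is the case $A=1$.

Options of size zero fit anywhere, so appending bins of capacity zero does not change the problem. Throughout, $\log$ is in base 2.

**Overbooking** In the overbooking variant of [19], each request has a single option. Capacities may be exceeded at a cost $\alpha>0$ per unit of excess.

### 2.2 The Online Problem

A sequence $\xi=\langle\xi_1,\dots,\xi_h\rangle$ is drawn from a distribution that does not depend on the decisions. Requests come from a countable set and may carry side information besides their menus. At time $t$, a policy sees $\xi_{\le t}$ and irrevocably serves or rejects $\xi_t$. The largest expected profit of an online policy is denoted by OPT. By backward induction, a deterministic policy attains it.

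**Black-Box Demand** The function GETSAMPLE$(\xi_{\le t})$ returns an independent sample of the whole sequence, conditioned on any prefix of positive probability. The prefix may be hypothetical. For independent requests, this is equivalent to the sampler of [19]. Rewards lie in $[0,1]$, and operations on requests and numbers have unit cost.

Some additive error is unavoidable in this model. Suppose two requests compete for one bin. The first pays $\delta^2$, and the second pays 1 with a probability that is either 0 or $\delta$. The right decision differs in the two cases, and distinguishing them takes $\Omega(1/\delta)$ samples.

**Markov-Modulated Demand** Here $\xi_t$ is the state of a finite Markov chain. The input lists the capacities, the menu of each state, the initial distribution, and a transition matrix for each time, all as rational numbers. Explicit scenario trees are a special case.

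**Removing Overbooking** Given a finite set $\Lambda$ of positive levels, replace a request $(c,w)$ by the menu
$$\{(c_v,v): v\in\Lambda,\ v\le w\},\qquad c_v=\max\big(0,\ c-(w-v)/\alpha\big).$$

**Lemma 1.** *A policy for the menus yields an overbooking policy with at least the same profit. Conversely, consider an overbooking policy whose decision at time $t$ increases its profit by $g_t$. Some policy for the menus earns at each time $t$ the largest level not exceeding $g_t$, or zero if there is none.*

*Proof.* Use the same bins in both directions. In the first, the excess of a bin is at most the sum of $c-c_v$ over its requests, and $\alpha(c-c_v)\le w-v$.

In the second, suppose a request adds $e\in[0,c]$ to the excess. Then $g_t=w-\alpha e$, so $c_v\le c-e$ for every $v\le g_t$. The values $c-e$ in a bin sum to at most its capacity. □

For black-box demand, let $\Lambda$ consist of the multiples of $\varepsilon$ in $(0,1]$, which loses at most $\varepsilon h$. For rational data, every positive $g_t$ is at least $1/Q$ for a common denominator $Q$ of polynomial length. Polynomially many levels $(1+\varepsilon)^i/Q$ then lose at most a factor $1+\varepsilon$. It thus suffices to treat menus with hard capacities.

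## 3 The Concave Model

Fix $\varepsilon\in(0,1]$ and set
$$m=\lceil 13/\varepsilon\rceil,\qquad k=m^3,\qquad q=8mk^2,\qquad M=q^3 .$$
This section assumes rewards in $[0,1]$ and
$$h\ge M^{mk},\qquad m^2\lceil\log(mh)\rceil^2\sqrt{M^{mk}h}\le h/m. \tag{1}$$
Both conditions hold once $h$ exceeds a constant depending on $\varepsilon$. Shorter horizons are handled in Section 4.

### 3.1 Windows, Pools, and Batches

**Windows and Phases** Draw a *scale* $i$ uniformly from $\{0,\dots,mk-1\}$ and let $\tau=M^i$. Starting at time 1, cut the horizon into *windows* of $\tau$ steps and *phases* of $M$ windows. The last window and phase may be shorter. The random scale plays the role of the shift in [9].

**Pools** The first $L=m\lceil h/k\rceil\le 2h/m^2$ bins are *upper* bins, and the others are *lower* bins. Append bins of capacity zero if $n<L$.

For each $U=C_12^{-j}$ with $0\le j<\lceil\log(mh)\rceil$, the upper bins with capacities in $(U/2,U]$, if there are any, form a *pool* $P$. Write $U_P=U$, let $V_P$ be the total capacity of $P$, and let $J$ be the number of pools. An option is *admissible* for $P$ if
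$$c\le\min\big(U_P/m,\ mJV_P/h\big). \tag{2}$$

**Batches** A *batch* is a set of requests from one window that are meant to share a lower bin. It does not name the bin. Instead, it opens with a *claim* $(j,r)$, asking for a bin that holds $j$ requests and has remaining capacity at least $r$.

The *level* $j$ lies in $\{0,\dots,k-1\}$. The *value* $r$ is the capacity of a lower bin minus a sum of fewer than $k$ option sizes of earlier requests. The batch may contain $j'\le k-j$ requests of total size $c\le r$. At the end of its window, it makes the *offer* $(j+j',r-c)$. Each lower bin $b$ makes the offer $(0,C_b)$ in a phase numbered 0.

**Plans** An *action* rejects the current request, or chooses an option and does one of the following:

- sends it to a pool for which it is admissible;
- opens a batch with it, choosing the claim;
- adds it to a batch of the current window that has room.

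The number of actions is at most $A^*=1+A\big(J+\tau+kn(hA+1)^k\big)$. A *plan* is the sequence of actions of one window. The available plans depend on $\xi$, but not on the plans of other windows.

**The Objective** Fix $\xi$ and one plan per window. Let $W$ be the total reward of the chosen options, and let $\lambda_P$ be the total size sent to pool $P$. Let $\mathrm{cl}^j_p(\theta)$ and $\mathrm{of}^j_p(\theta)$ count the claims and offers of phase $p$ with level $j$ and value at least $\theta$. Define
$$D_j=\max_{\theta_1\le\theta_2\le\cdots}\ \sum_{p\ge1}\Big(\mathrm{cl}^j_p(\theta_p)-\mathrm{of}^j_{p-1}(\theta_p)\Big).$$
Thresholds may be $+\infty$, so $D_j\ge0$. The objective is
$$F_\xi=W-k\sum_{j=0}^{k-1}D_j-\sum_P mh\Big(\frac{\lambda_P}{V_P}-1+\frac3m\Big)^+ . \tag{3}$$

Now let $x$ give a probability distribution over the plans of each window. Define $F_\xi(x)$ by replacing $W$, the $\lambda_P$, and all counts by their expectations. This function is a minimum of finitely many affine functions of $x$, so it is concave.

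A dynamic program over the phases finds maximizing thresholds among the values that occur in plans or initial offers. This gives a supergradient of $F_\xi$ at $x$. By (2), its entries have absolute value at most
$$G=\tau(1+k+m^2J).$$

**Local Policies** A *local policy* $\pi$ draws the action at time $t$ from a distribution $\pi(\cdot\mid\xi_{\le t},\beta)$, where $\beta$ lists the earlier actions of the current window. Given $\xi$, its plans in different windows are independent. Their distributions are denoted by $x^\pi(\xi)$. At scale $i$, let
$$\mathrm{OPT}_i=\sup_{\pi\text{ local}}\mathbf E\,F_\xi(x^\pi(\xi)).$$

### 3.2 From Plans to Allocations

Actions are executed online as follows. A request sent to a pool goes to any bin of the pool where it fits, and is rejected if there is none.

A claim is *compatible* with an offer of the same level, from an earlier phase, whose value is at least its own. Each new claim takes an unused compatible offer of least value, and *fails* if there is none. This is the greedy rule for upward-right matchings [12].

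The offers of phase 0 are *real*. A batch that takes a real offer is placed in the bin of that offer, and its own offer is real and refers to the same bin. Any other batch has its requests rejected. Its offer is not real, but still takes part in the matching. By induction, the bin of an unused real offer has at least the offered remaining capacity, so the execution is feasible.

**Lemma 2.** *For every sequence and every choice of plans, the execution earns at least $F_\xi$.*

*Proof.* If a request fits in no bin of its pool $P$, each bin $b$ of $P$ has load above $C_b-U_P/m\ge(1-2/m)C_b$. The penalty of $P$ in (3) then exceeds $h\ge W$, and $F_\xi<0$. We may therefore assume that all pool requests are served.

The matching links batches into chains, each starting at a lower bin or at a failed claim. Because of the levels, a chain has at most $k$ requests. It remains to show that at most $D_j$ claims of level $j$ fail.

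The greedy matching is maximum. Indeed, take a maximum matching that agrees with it before a claim $y$. If $y$ fails, it is unmatched in both. Otherwise, let $o$ be the greedy choice for $y$.

- If the maximum matching leaves $y$ unmatched, reassign $o$ to $y$.
- If it gives $y$ another offer $o'$, the value of $o'$ is at least that of $o$. Any claim using $o$ comes after $y$ and is thus compatible with $o'$. Exchange the two offers.

In all cases, the agreement extends to $y$.

By the deficiency form of Hall's theorem, the number of failures equals $|S|-|\Gamma(S)|$ for some set $S$ of claims of level $j$, where $\Gamma(S)$ is the set of offers compatible with a claim of $S$. Let $\theta_p$ be the least value of a claim of $S$ in phase $p$ or later, or $+\infty$ if there is none. These thresholds are nondecreasing, and
$$|S|\le\sum_p\mathrm{cl}^j_p(\theta_p),\qquad |\Gamma(S)|=\sum_p\mathrm{of}^j_{p-1}(\theta_p).$$
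Hence $|S|-|\Gamma(S)|\le D_j$. □

### 3.3 From Allocations to Plans

**Lemma 3.** *The average of $\mathrm{OPT}_i$ over the scales is at least $\mathrm{OPT}-10h/m$.*

*Proof.* Simulate an optimal deterministic policy and modify its decisions online in three steps. The simulation itself ignores the modifications.

*Step 1: at most $k$ requests per lower bin.* Choose a residue modulo $m$ uniformly, and drop all requests of the upper bins whose indices have this residue. The expected loss is at most $h/m$, and $\lceil h/k\rceil$ upper bins become free. At most $h/k$ lower bins receive more than $k$ requests. When a lower bin receives its $(k+1)$-st request, give it a free upper bin for this request and all later ones.

*Step 2: pools.* Send the requests of each upper bin to its pool. An upper bin in no pool has capacity at most $C_1/(mh)$. Send its requests to the pool of bin 1. They are admissible there, and all such requests together have size at most $C_1/m$. Every pool now has $\lambda_P\le(1+1/m)V_P$.

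Drop the inadmissible requests. At most $mL\le2h/m$ violate the first bound in (2). At most $h/(mJ)$ per pool violate the second. The loss is at most $3h/m$.

Then drop each pool request independently with probability $4/m$, losing at most $4h/m$ in expectation. Conditionally on everything else, $mh\lambda_P/V_P$ is a sum of at most $h$ independent terms in $[0,m^2J]$, with mean at most $mh(1-3/m)$. The expected penalty of $P$ is thus at most the standard deviation of this sum, which is at most $m^2J\sqrt h$. By (1), the expected penalties total at most $h/m$.

*Step 3: batches.* For each lower bin and phase, keep only the requests from the first window in which the bin receives any. A bin loses requests only if two of its consecutive requests lie in the same phase but in different windows. A given pair has this property at no more than one scale, because the phases of one scale are the windows of the next. A bin has fewer than $k$ consecutive pairs, and there are $mk$ scales. The expected loss is therefore at most $h/m$.

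The requests kept in one bin and phase form a batch. Let it claim the number of requests kept earlier in the bin, together with the resulting remaining capacity. Each claim then equals a distinct offer from an earlier phase. Since thresholds are nondecreasing, the offer is counted in $D_j$ whenever the claim is. Hence every $D_j$ is zero.

The losses total at most $10h/m$. Once the scale, the residue, and the coins are fixed, each action is a function of $\xi_{\le t}$. The construction is thus a mixture of local policies at each scale, and the result follows. □

### 3.4 The Rounding Error

**Lemma 4.** *Fix $\xi$ and $x$, and let $X$ consist of independent plans drawn from $x$. Then $\mathbf E\,F_\xi(X)\ge F_\xi(x)-2h/m$.*

*Proof.* The reward is linear. For a pool, $mh\lambda_P/V_P$ has standard deviation at most $m^2J\sqrt{\tau h}$. By (1), the expected pool penalties exceed their values at $x$ by at most $h/m$ in total.

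Let $Y(\theta)$ be one of the counts $\mathrm{cl}^j_p(\theta)$ or $\mathrm{of}^j_p(\theta)$ with $p\ge1$, and let $y=\mathbf EY$. Then $Y$ is a sum of at most $M$ independent nonincreasing functions with values in $[0,\tau]$. Only finitely many thresholds matter.

Split these thresholds into at most $q$ consecutive ranges, on each of which $y$ varies by at most $\tau M/q$. By monotonicity, $\sup|Y-y|$ is at most $\tau M/q$ plus the largest deviation at an endpoint of a range. There are at most $2q$ endpoints, each with variance at most $M\tau^2/4$. Since $M=q^3$,
$$\mathbf E\sup_\theta|Y(\theta)-y(\theta)|\le\frac{\tau M}{q}+\sqrt{\frac{qM\tau^2}{2}}\le\frac{2\tau M}{q}.$$

The difference $D_j(X)-D_j(x)$ is at most the sum of two such suprema per phase, and there are at most $2h/(\tau M)$ phases. Its expectation is thus at most $8h/q$. The $k$ levels, each of weight $k$, contribute at most $8k^2h/q=h/m$. □

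## 4 The Sampling Algorithm

It remains to find a good local policy. The algorithm defines policies $\pi^1,\dots,\pi^K$ by running exponential weights at every decision point, as in [7]. These policies are too large to store, so their entries are computed on demand by recursive sampling, as in [5, 22]. Set
$$K=\lceil 2m^2G^2\ln A^*\rceil,\qquad \eta=\frac1G\sqrt{\frac{2\ln A^*}{K}}.$$

For a complete sequence $\zeta$, let $g^\ell_\zeta$ be the supergradient of $F_\zeta$ at $x^{\pi^\ell}(\zeta)$, with ties broken by a fixed rule. It has one entry per window and plan. For an initial segment $\beta$ of a plan of a given window, let $Q^\ell_\zeta(\beta)\in[-G,G]$ be the expected entry when $\beta$ is completed by $\pi^\ell$ along $\zeta$.

```
POLICY(ℓ, ξ≤t)
1  f(β,a) ← 0 for all segments β preceding time t and actions a;
2  for s ← 1 … ℓ−1 do
3      ζ ← SCENARIO(s, ξ≤t);
4      call POLICY(s, ζ≤u) for u = 1 … h;
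5      compute the supergradient g and the values Q for s and ζ;
6      f(β,a) ← f(β,a) + Q(βa) for all β and a;
7  return the distributions π(a | ξ≤t, β) ∝ exp(η f(β,a));
```
Figure 1: Computing Policy $\pi^\ell$ at One Prefix.

Figure 1 gives the procedure. In line 3, SCENARIO calls GETSAMPLE the first time it sees its pair of arguments and returns the stored answer afterwards. Line 4 recovers an earlier policy along the scenario. Lines 5–6 credit every action on the basis of this one scenario.

The online algorithm draws the scale and a uniform index $\ell\in\{1,\dots,K\}$ once. At time $t$, it calls POLICY$(\ell,\xi_{\le t})$, draws an action, and executes it as in Section 3.2.

**Lemma 5.** *At every scale $i$, $\ \mathbf E\,F_\xi(x^{\pi^\ell}(\xi))\ge\mathrm{OPT}_i-h/m$.*

*Proof.* The stored scenarios may be viewed as drawn in advance, independently of each other and of $\xi$. Policy $\pi^\ell$ depends only on those with index below $\ell$.

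Fix a local policy $\pi$ and an index $\ell$. Concavity gives
$$F_\xi(x^\pi(\xi))-F_\xi(x^{\pi^\ell}(\xi))\le\big\langle g^\ell_\xi,\ x^\pi(\xi)-x^{\pi^\ell}(\xi)\big\rangle .$$
We have $Q^\ell_\xi(\beta)=\sum_a\pi^\ell(a\mid\xi_{\le t},\beta)\,Q^\ell_\xi(\beta a)$. Telescoping within each window therefore shows that the right side equals
$$\sum_{t=1}^h\mathbf E_{\beta\sim\pi}\sum_a\big(\pi-\pi^\ell\big)(a\mid\xi_{\le t},\beta)\ Q^\ell_\xi(\beta a). \tag{4}$$

In the term for time $t$, condition on $\xi_{\le t}$ and on the scenarios with index below $\ell$. This fixes both policies and the distribution of $\beta$. Moreover, $\xi$ and $\zeta=\text{SCENARIO}(\ell,\xi_{\le t})$ have the same conditional distribution. Replacing $Q^\ell_\xi$ by $Q^\ell_\zeta$ thus preserves the expectation of (4).

After this replacement, the payoffs are those of line 6. For any $K$ payoff vectors in $[-G,G]$ on at most $A^*$ actions, exponential weights trails any fixed distribution by at most
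$$\frac{\ln A^*}{\eta}+\frac{\eta KG^2}{2}=G\sqrt{2K\ln A^*}$$
[4, Theorem 2.2]. Apply this bound at each pair $(\xi_{\le t},\beta)$, noting that the distribution of $\beta$ in (4) does not depend on $\ell$. Averaged over $\ell$, the expectation of (4) is at most $hG\sqrt{2\ln A^*/K}\le h/m$. □

**Theorem 1.** *Consider black-box demand with rewards in $[0,1]$ and no cancellations, with or without overbooking. Let $N=\max(n,h,A,2)$. For every $\varepsilon>0$, a randomized online algorithm has expected profit at least $\mathrm{OPT}-\varepsilon h$ and uses at most $N^{\kappa\log^3N}$ samples and operations, where $\kappa$ depends only on $\varepsilon$.*

*Proof.* Suppose (1) holds. Given the scale, the scenarios, $\ell$, and $\xi$, the plans drawn online are independent. Lemmas 2, 4, 5, and 3, in this order, give an expected profit of at least $\mathrm{OPT}-13h/m$.

A call with index $\ell$ makes $T_\ell=1+h\sum_{s<\ell}T_s=(h+1)^{\ell-1}$ invocations of POLICY. A window has at most $(A^*)^\tau$ plans, which is polynomial for fixed $\varepsilon$. Since $G=O_\varepsilon(\log N)$ and $\ln A^*=O_\varepsilon(\log N)$, we have $K=O_\varepsilon(\log^3N)$. The running time follows.

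If (1) fails, $h$ is bounded by a function of $\varepsilon$. Take the whole horizon as one window, let the actions be the feasible allocations themselves, and let $F_\xi(x)$ be the expected reward. Every deterministic online policy is now local, and $F_\xi$ is linear. The proof of Lemma 5 applies with $G=h$ and $A^*=nA+1$, and it gives the result directly.

Overbooking follows from Lemma 1, after halving $\varepsilon$. □

For identical bins, $J=1$ and the bound improves to $N^{\kappa\log N}$.

## 5 Markov-Modulated Demand

The error in Theorem 1 may be large relative to OPT when a few requests carry most of the profit. This section obtains a multiplicative guarantee by preserving each request with high probability, whatever its reward.

### 5.1 Simple Profiles

A *profile* is a multiset of $n$ nonnegative numbers, read as lower bounds on the remaining capacities of distinct bins. A policy *stays within* a family of profiles if it operates as follows. It first lowers the capacities to a profile of the family. At each step, it rejects the request or subtracts the chosen size from a sufficiently large entry. It then lowers entries as needed to return to the family. Such a policy is feasible.

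Fix an integer $m\ge2$, and append bins of capacity zero so that $n=4m\cdot2^s$ for an integer $s\ge0$. Assume that all option sizes belong to a finite set $\Sigma$. Let
$$d=\lceil m\ln m\rceil,\qquad H=\lceil136\,m^2\log(en)\rceil .$$
For $p>0$, let $u(p)$ be the largest integer power of two not exceeding $p/h$. Let $\mathcal V$ consist of zero and the nonnegative numbers
$$C_b-(\text{a sum of at most $d$ sizes from }\Sigma)-z,$$
where $z=0$ or $z=j\,u(p)$ for a positive $p\in\Sigma$ and an integer $1\le j\le2h^2$. A profile is *simple* if its entries lie in $\mathcal V$ and take at most $4H\log^2n$ distinct values.

### 5.2 The Compression

The transformation below keeps the profile simple by merging classes of bins of similar cardinality. It combines linear grouping [8] with the repeated merging used in quantile summaries [16]. Giving up a few bins to repair others is familiar from [6].

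**Proposition 1.** *For every deterministic online policy $\pi$, some randomized online policy stays within the simple profiles and has the following property. On every sequence, each request served by $\pi$ is served, with the same option, with probability at least $1-3/m$.*

*Proof.* Fix the sequence and simulate $\pi$. Requests served with size zero are accepted and otherwise ignored. The remaining decisions go through four online steps.

*Step 1: freeing bins.* Tier 0 consists of the first $4m$ bins. Tier $j\ge1$ consists of the bins with indices in $(4m2^{j-1},4m2^j]$. Choose a residue modulo $m$ uniformly, and free the bins with this residue by dropping their requests. Each request is dropped with probability $1/m$.

Consider a tier $j\ge1$ with $g$ bins and largest capacity $C$. Tier $j-1$ has at least $g/(2m)$ freed bins, all of capacity at least $C$. Assign $g/(4m)$ of them to tier $j$ as *buffers* and $g/(4m)$ as *spares*, and lower their capacities to $C$. Freed bins assigned to no tier are lowered to zero.

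The *logical bins* of a tier are its buffers and its bins that were not freed. There are at most $g$ of them.

*Step 2: gathering small requests.* In a tier $j\ge1$, call a request *small* if its size is at most $\delta C$, where $\delta=1/(16m)$. The other requests keep their bins, and there are at most $16mg$ of them.

Small requests first fill the buffers one at a time, moving to the next buffer when a request does not fit. When the buffers are exhausted, each holds more than $C/2$, so together they hold at least $2\delta gC$.

The *credit* of a bin that was not freed is the small volume that $\pi$ has put in it, minus the small volume that we have put in it. The credits sum to the volume in the buffers. Once the buffers are exhausted, some bin thus always has credit at least $2\delta C$. Send small requests to such a bin until its credit cannot cover the next one, and then choose again. Credits remain nonnegative, so all capacities are respected.

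A *run* is a maximal sequence of consecutive small requests of the tier sent to one bin. Outside the buffers, every completed run has volume above $\delta C$. There are thus at most $16mg+g/(4m)+1$ runs. Runs and requests that are not small together number at most $33mg$.

*Step 3: rounding the loads.* Mark each request independently with probability $1/m$, and drop it if it is marked. In a logical bin of any tier, let $p$ be the largest marked size so far, or zero if there is none. A retained request is *exact* while its size exceeds $p$.

Also drop an arriving request if its bin has $d$ exact requests. In that event, the $d$ largest earlier requests of the bin are all unmarked. This has probability at most $(1-1/m)^d\le1/m$.

Charge each exact request its size. Charge every other retained request its size rounded up to a multiple of $u(p)$. Charges never decrease, since $u(p)$ is a nondecreasing power of two. The rounding adds at most $h\,u(p)\le p$, which is covered by the dropped request of size $p$. Each rounded charge is at most $2h\,u(p)$.

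Call the capacity minus the charges the *residual* of the logical bin. It always lies in $\mathcal V$. It changes only when a request is sent to the bin, and it falls by at least the size of the request if the request is retained.

*Step 4: merging.* Each logical bin has a physical *host*, initially itself. Hosts may change, but accepted requests never move. In tier 0, hosts stay fixed and their profile entries are the residuals.

In a tier $j\ge1$, the logical bins are partitioned into *classes*. Each class has a *label* in $\mathcal V$ that is at most $C$ and at least the residual of every member. The label is the profile entry of all hosts of the class. Initially, classes are singletons labeled by their capacities.

When a request is sent to a logical bin, it is placed in the host if it is retained. The logical bin then becomes a singleton class labeled by its new residual. This is a legal profile update, since the old label was at least the old residual. The *current* bin is the one to which the last small request was sent. The procedure in Figure 2 is run at the start and after every request.

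```
MERGECLASSES()
1  while, for some power of two μ, there are 2H classes that avoid
         the current bin and have cardinalities in [μ, 2μ) do
2      sort them as X(1), …, X(2H) by nonincreasing label;
3      list their members in this order, and their hosts likewise;
4      prepend 2μ unused spares to the hosts and remove the last 2μ hosts;
5      give the y-th member the y-th host, for every y;
6      merge X(2i−1) and X(2i) under the label of X(2i−1), for i = 1 … H;
```
Figure 2: Merging Classes of Similar Cardinality.

A member of $X(2i-1)$ or $X(2i)$ receives either a spare or the host found $2\mu$ positions earlier. Since $|X(2i)|<2\mu$, this host belonged to a class of index at most $2i-1$. Its entry can therefore be lowered to the new label. The removed hosts are lowered to zero.

To see that the spares suffice, consider the potential
$$\Phi=\sum_{\text{classes }X}|X|\log|X|\ \in\ [0,\ g\log g].$$
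Extracting a bin from a class lowers $\Phi$ by at most $\log(eg)$. The current bin stays a singleton during its run. Hence only the first request of a run, or a request that is not small, can lower $\Phi$.

Merging two classes of cardinality at least $\mu$ raises $\Phi$ by at least $2\mu$. An iteration of the loop thus raises $\Phi$ by at least $H$ per spare used. The number of spares needed is at most
$$\frac{g\log g+33mg\log(eg)}{H}\le\frac{34mg\log(eg)}{H}\le\frac{g}{4m}.$$

When the loop ends, the tier has at most $2H(1+\log n)$ classes, and its unused spares share the value $C$. Including tier 0 and the value zero, the number of distinct entries is at most
$$4m+1+\big(2H(1+\log n)+1\big)\log n\le4H\log^2n.$$
The profile is therefore simple. Requests are dropped only in Steps 1 and 3, with total probability at most $3/m$. □

### 5.3 The Dynamic Program

**Theorem 2.** *Consider Markov-modulated demand with nonnegative rewards and no cancellations, with or without overbooking. Let $N$ be the input length. For every $\varepsilon>0$, a policy of expected profit at least $(1-\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $N^{\kappa\log^3(2n)}$, where $\kappa$ depends only on $\varepsilon$.*

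*Proof.* Assume $\varepsilon\le1$ and take $m=\lceil3/\varepsilon\rceil$. Then $|\mathcal V|=N^{O_\varepsilon(1)}$. A simple profile is specified by its distinct values and their multiplicities, so there are $N^{O_\varepsilon(\log^3(2n))}$ of them.

For each state $z$ and simple profile $S$, compute
$$f_t(z,S)=\max\Big\{w+\mathbf E\big[f_{t+1}(\xi_{t+1},S')\mid\xi_t=z\big]\Big\},\qquad f_{h+1}=0 .$$
The maximum ranges over the decisions feasible in $S$, with reward $w$, and the simple profiles $S'$ obtained by then lowering entries. Whether $S'$ can be so obtained is checked by sorting. Start from the best simple profile obtained by lowering the capacities.

This dynamic program is optimal among all policies that stay within the simple profiles, including randomized and history-dependent ones. By Proposition 1, its value is at least $(1-3/m)\mathrm{OPT}$. All numbers involved have polynomial length. Overbooking follows from Lemma 1, after halving $\varepsilon$. □

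## 6 Cancellations

Suppose now that the demand also announces cancellations. A cancelled request frees its capacity and earns nothing, and capacities must hold at all times. The reduction below adapts the hardness proofs for two-dimensional vector packing [21] and Round-UFP [11].

**Theorem 3.** *With cancellations and no overbooking, there is a constant $\varepsilon_0>0$ such that approximating OPT within $\varepsilon_0h$, or within a factor $1-\varepsilon_0$, is NP-hard. This holds for identical bins, rewards in $[0,1]$, and two explicit, equally likely scenarios.*

*Proof.* A three-dimensional matching instance has sets $X,Y,Z$ of $n$ elements each and triples $E\subseteq X\times Y\times Z$. For some constants $B$ and $\gamma>0$, it is NP-hard, even when $|E|\le Bn$, to distinguish instances with $n$ disjoint triples from those with at most $(1-\gamma)n$ [18].

Let $\rho=n+1$ and define, for $1\le i\le n$ and $(x,y,z)\in E$,
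$$\phi(x_i)=i,\quad \phi(y_i)=i\rho,\quad \phi(z_i)=i\rho^2,\quad \phi(x,y,z)=-\phi(x)-\phi(y)-\phi(z).$$
Then $\phi(x)+\phi(y)+\phi(z)+\phi(e)=0$ exactly when $e=(x,y,z)$.

Give the members of the classes $X,Y,Z,E$ the weights $s=17,18,20,24$, respectively. Each member $v$ has an *original* request of size $s(v)+\phi(v)/(10\rho^3)$ and a *twin* of size $s(v)-\phi(v)/(10\rho^3)$. Both have reward $s(v)/24$.

There are $n$ bins of capacity 79. A bin holds at most four requests, of total weight at most 79. Call it *full* if the weight equals 79, which requires exactly one request of each class.

All originals arrive first. In the first scenario, the remaining requests are worthless and nothing is cancelled. In the second, the classes are processed in the order $X,Y,Z,E$, each by decreasing $\phi$. Processing $v$ cancels its original and then presents its twin. The horizon is $h\le(6+2B)n$.

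Given $n$ disjoint triples, put the originals of each triple and its three elements in one bin, and replace each by its twin when it is cancelled. The first three replacements decrease the load, and the last restores it to 79. The profit is $79n/24$ in both scenarios.

Conversely, fix a deterministic policy and a bin that is full both after the originals and at the end of the second scenario. It holds originals $v_1,\dots,v_4$ and later the twins of $v'_1,\dots,v'_4$, listed by class. The twin of $v'_i$ arrives after $v_i$ is cancelled, since the bin would otherwise hold five requests. Hence $\phi(v'_i)\le\phi(v_i)$. The two capacity constraints give
$$0\le\sum_i\phi(v'_i)\le\sum_i\phi(v_i)\le0,$$
so $v_4=(v_1,v_2,v_3)$.

Such bins yield disjoint triples. If at most $(1-\gamma)n$ disjoint triples exist, at least $\gamma n$ bins each lose $1/24$ or more in some scenario. Then $\mathrm{OPT}\le79n/24-\gamma n/48$. The gap is a constant fraction of $h$, and $\mathrm{OPT}\le h$. □

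The expected profit of an online algorithm can be estimated by simulation. Theorems 1 and 2 therefore do not extend to this model unless NP has randomized quasi-polynomial algorithms. Theorem 3 uses correlated cancellations, and it does not cover the exponential cancellation times of the benchmarks in [19].

## 7 Comparison with Earlier Results

**Anticipatory Algorithms** Mercier and Van Hentenryck [15] bound the loss of the expectation algorithm by an anticipativity error and a sampling error. Later work obtains bounded loss for finitely many types with sufficiently concentrated arrivals [20, 1], and nearly tight rates for classes of i.i.d. distributions [3]. These bounds are much sharper than $\varepsilon h$ where they apply. They compare with the offline optimum, so the example of Section 1 prevents their extension to arbitrary correlation.

**Knapsack Approximations** The offline multi-knapsack problem has a polynomial-time approximation scheme [6]. For independent requests, Jiang, Ma, and Zhang [10] earn a fraction 0.319 of a linear programming bound with many bins. Li and Yuan [14] approximate the optimal online policy within $1+\varepsilon$ for independent requests and one bin, whose capacity is enlarged by $1+\varepsilon$. Theorem 2 allows many bins and correlated demand with exact capacities, at the cost of quasi-polynomial time.

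It matters that menus do not depend on the bin. With bin-dependent rewards, approximation within some constant is PSPACE-hard, even for unit sizes and independent requests [17].

**Black-Box Demand** The closest work is by Cetin, Chen, and Goldberg [5]. They obtain error $\varepsilon h$ under general correlation for suitably normalized packing linear programs with sparse columns, using a number of simulations per decision that is independent of the horizon. They round the solutions for network revenue management and some bounded-degree graph problems. Zhang and Jaillet [22] develop a related method for convex programs.

Section 4 borrows their on-demand evaluation. The new ingredient is the model of Section 3, which the usual linear relaxation cannot replace. With $n$ unit bins and $2n$ requests of size 0.51, that relaxation serves about $1.96n$ requests, although only $n$ fit. I am not aware of an earlier approximation scheme for online multi-knapsack problems with correlated demand and unrestricted bins and sizes.

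## 8 Conclusion

This paper showed that, without cancellations, near-optimal online reservations can be made in quasi-polynomial time under correlated demand. The error is $\varepsilon h$ for a conditional sampler with rewards in $[0,1]$, and a fraction $\varepsilon$ of the optimum for an explicit, observable Markov chain. Both proofs use the fact that a bin with more remaining capacity can replace one with less. Cancellations destroy this property, and correlated cancellations make approximation NP-hard under hard capacities.

The constants are large, and the algorithms are not meant for practice. Two questions remain: whether polynomial time suffices, and whether the black-box error can be measured against a bound on the total profit rather than against the horizon.
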